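# Detecting Noise in Linear Regression with Bounded Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A basic question about a regression model is whether it fits the data exactly. For Gaussian covariates in dimension $d$, storing $d+1$ samples answers it, whereas stochastic gradient methods need about $d\log(1/\varepsilon)$ samples before noise of level $\varepsilon$ shows in their residuals. Known memory lower bounds for this model concern the recovery of all coefficients, and they leave open whether the one-bit question is easier. We show that for small noise it is not. If $\varepsilon\le d^{-2}$, the sample complexity of one-pass noise detection with $m\ge Cd\log(1/\varepsilon)$ bits is
$$\Theta\Big(d+\frac{d\log(1/\varepsilon)}{1+m/d^2}\Big).$$
With $m\le cd\log(1/\varepsilon)$ bits, the number of samples must grow polynomially in $1/\varepsilon$. The first bound also holds for testing or estimating a single coefficient. Both results follow from a regularity theorem: the acceptance probability of any algorithm with bounded memory has $\Omega(d)$ weak derivatives in the regression vector, and we control their size.

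## 1 INTRODUCTION

Many tasks in statistical inference (Dicker, 2014; Verzelen and Gassiat, 2018) and machine learning (Kong and Valiant, 2018) require the noise level of a regression problem rather than its coefficients. In the standard setting, we observe independent samples $(x,y)$ with
$$y=\langle\beta,x\rangle+\sigma\xi,\tag{1}$$
where $x\sim\mathcal N(0,I_d)$ and $\xi\sim\mathcal N(0,1)$ are independent, and $|\beta|\le1$ and $\sigma\in[0,1]$ are unknown. The weakest form of noise estimation is detection. An *$\varepsilon$-detector* must, for every $\beta$ and with probability at least $2/3$, output $0$ if $\sigma=0$ and $1$ if $\sigma\ge\varepsilon$.

With unlimited memory this is easy: we check whether $d+1$ linear equations are consistent. On a stream, one would instead fit $\beta$ by a stochastic gradient method and inspect a fresh residual. This keeps only $d$ numbers, but it takes order $d\log(1/\varepsilon)$ samples.

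That rate is now known to be optimal for *recovering* $\beta$ with $O(d^2)$ bits (OpenAI, 2026a,b). However, a detector need not recover anything. Moment estimators detect constant noise from $O(\sqrt d)$ samples, long before $\beta$ can be learned. In dimension one, comparing a few low-order digits of $y/x$ across samples detects arbitrarily small noise with constant memory. We ask whether any such shortcut exists for small noise in high dimension. Table 1 gives the answer.

**Table 1:** Sample complexity of one-pass $\varepsilon$-detection, for large $d$ and $\varepsilon\le d^{-2}$. Here $\ell=\log(1/\varepsilon)$.

| MEMORY (BITS) | SAMPLES |
|---|---|
| $C\ell\le m\le cd\ell$ | $\varepsilon^{-\Theta(1)}$ |
| $Cd\ell\le m\le d^2$ | $\Theta(d\ell)$ |
| $\max(Cd\ell,d^2)\le m\le d^2\ell$ | $\Theta(d^3\ell/m)$ |
| $m\ge d^2\ell$ | $\Theta(d)$ |

The paper makes three contributions:

- we prove that the acceptance probability of every streaming algorithm is a smooth function of the regression vector, at a scale that shrinks by a factor of at most $e^{O(1+m/d^2)}$ per $d$ samples (Theorem 1),
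- we deduce the lower bounds in Table 1, and a lower bound for testing a single coefficient in noiseless regression (Corollary 1 and Theorem 3),
- we show that rounded versions of classical methods attain the rates in Table 1 (Theorem 4).

## 2 RELATED WORK

The noise level can be estimated without estimating $\beta$. For isotropic Gaussian covariates, the moment estimator of Dicker (2014) approximates $\sigma^2$ with error $O(\sqrt d/n+1/\sqrt n)$ from $n$ samples. Kong and Valiant (2018) treat more general covariates, and Verzelen and Gassiat (2018) study adaptation to sparsity. Thus $o(d)$ samples suffice for detection when $\varepsilon\gg d^{-1/4}$, and a result like ours must assume that $\varepsilon$ is polynomially small.

The closest results concern recovery under memory constraints. Sharan et al. (2019) showed that, with at most $d^2/4$ bits, reaching a sufficiently small error $\varepsilon$ requires $\Omega(d\log\log(1/\varepsilon))$ samples. Two recent preprints obtain the optimal order $\Omega(d\log(1/\varepsilon))$ for noiseless samples. The first allows $Ad^2$ bits, with a constant depending on $A$ (OpenAI, 2026a). The second allows $o(d^2)$ bits and, as we do, analyzes the stream through the projections observed in batches (OpenAI, 2026b).

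These theorems require the algorithm to locate the whole vector. Running $d$ copies of an algorithm in parallel does not transfer them even to a single coefficient. Once $m\ge d\log(1/\varepsilon)$, the copies together have enough memory to solve the system from $O(d)$ samples.

More broadly, tradeoffs between memory and samples were established by Steinhardt and Duchi (2015) for sparse regression and by Raz (2016, 2017) for parities and other finite classes. Garg et al. (2020) obtained bounds for distinguishing problems over finite domains.

Two of our tools have classical origins. Lemma 3 uses the Fourier argument behind velocity averaging (Golse et al., 1988). Related smoothing by random subspaces was applied to communication complexity by Klartag and Regev (2011). Lemma 4 combines projection estimates in the manner of Mattila (1975) and Drury (1984) with the use of a high moment to offset the number of states (Raz, 2017; Sharan et al., 2019), and we claim no novelty for that combination. The new step is to apply it to high derivatives of the acceptance probability.

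## 3 THEORETICAL STUDY

This section proves the lower bounds. The first subsection turns the noise level into an extra regression coefficient and introduces a measure of roughness. The second shows that a batch of samples preserves derivatives. The third bounds the effect of memory and contains the central result, Theorem 1. The last one derives the sample bounds.

Throughout, $c,C>0$ are absolute constants that may change between occurrences, and $d$ exceeds an absolute constant. We put
$$D=d+1,\qquad k=\lfloor D/8\rfloor.$$
We write $B(z,r)$ for a ball in $\mathbb R^D$, $B=B(0,1)$, and $\omega_i$ for the volume of the unit ball in $\mathbb R^i$.

### 3.1 Acceptance Probability

An *$m$-bit algorithm with $n$ samples* has a state in a set of size at most $2^m$. It starts from a fixed state, performs Borel updates
$$M_t=\delta_t(M_{t-1},x_t,y_t),\qquad t=1,\dots,n,$$
and outputs a bit determined by $M_n$. Computation within an update is unrestricted. The initial state and all maps may depend on a random seed, which is independent of the data and is not charged to memory. Our bounds on differences of acceptance probabilities hold for every seed and can then be averaged, so in the proofs we assume that the algorithm is deterministic.

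Model (1) is a *noiseless* regression in dimension $D$, with parameter $\theta=(\beta,\sigma)$ and covariate $(x,\xi)$, in which the algorithm ignores the last covariate. We therefore consider arbitrary algorithms reading samples $(x,\langle\theta,x\rangle)$ with $x\sim\mathcal N(0,I_D)$. Define
$$V(\theta)=\mathbb P_\theta(\text{output is }1),\qquad a(s)=\mathbb E_\beta V(\beta,s),\tag{2}$$
where $\theta$ ranges over all of $\mathbb R^D$ and $\beta$ is uniform in the unit ball of $\mathbb R^d$. Every $\varepsilon$-detector satisfies $a(\varepsilon)-a(0)\ge1/3$. Our aim is to show that $a$ varies slowly.

We need two elementary facts, which are proved in Appendix A. Here $H^k$ is the Sobolev space of functions with square integrable weak derivatives up to order $k$.

**Lemma 1.** *The function $a$ is continuous.*

**Lemma 2.** *Let $g\in H^k(-1,1)$ be continuous with values in $[0,1]$, and suppose that $\frac1{k!}\int_{-1}^1|g^{(k)}|\le F$. Then, for $|s|\le1/2$ and $i=1,2$,*
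$$|g^{(i)}(s)|\le\big(8k(1+F)^{1/(k-1)}\big)^i.$$

For $f\in H^k_{\rm loc}(\mathbb R^D)$, let
$$|\nabla^if|^2=\sum_{j_1,\dots,j_i}|\partial_{j_1}\cdots\partial_{j_i}f|^2,\qquad J_rf=\sum_{i=0}^k\frac{r^i}{i!}|\nabla^if|.$$
The Leibniz rule gives $J_r(fg)\le J_rf\cdot J_rg$ for $g\in C^k$. We define the *roughness* of $f$ as
$$N(f)=\sup_{z\in\mathbb R^D,\ r>0}\ \frac1{\omega_Dr^D}\int_{B(z,r)}(J_rf)^2.\tag{3}$$
It is invariant under translations and dilations of the argument, and constants in $[0,1]$ have roughness at most $1$.

Roughness controls the quantity appearing in Lemma 2. Put
$$F_f(\beta)=\frac1{k!}\int_{-1}^1|\partial_s^kf(\beta,s)|\,ds.$$
The cylinder $\{|\beta|\le1,|s|\le1\}$ lies in $B(0,2)$, and $\omega_D\le2\omega_d$. Hence, by the Cauchy–Schwarz inequality,
$$\mathbb E_\beta F_f\le\frac1{\omega_d}\int_{B(0,2)}J_2f\le2^{D+1}\sqrt{N(f)}.\tag{4}$$

*Remark 1.* We will lose a factor $C^D$ in each batch of samples. Such a loss is harmless when bounding the exponentially small probability of guessing a vector, but it would destroy a direct bound on the advantage of a test. This is why we use $k=\Theta(d)$ derivatives: Lemma 2 takes a root of that order and turns the loss into a constant. The obstacle, addressed next, is that the update maps need not be differentiable at all.

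### 3.2 Smoothing by Random Projections

A batch of $k$ samples is a pair $(X,X\theta)$, where $X$ is a $k\times D$ matrix of independent standard Gaussians. A *selection rule* is a Borel map $j(X,y)\in\{1,\dots,W\}$. It describes the state reached after the batch.

**Lemma 3.** *Let $g_1,\dots,g_W\in H^k(\mathbb R^D)$ be bounded Borel functions with compact support, let $j$ be a selection rule, and put $g(\theta)=\mathbb E_X\,g_{j(X,X\theta)}(\theta)$. Then $g\in H^k(\mathbb R^D)$ and, for $0\le i\le k$,*
$$\int|\nabla^ig|^2\le2^i\,\mathbb E_X\int\big|(\nabla^ig_{j(X,X\theta)})(\theta)\big|^2\,d\theta.$$
*On the right-hand side, the index is held fixed during differentiation.*

*Proof.* Fix $X$ of rank $k$, let $P$ be the orthogonal projection onto $\ker X$, and write
$$G_X(\theta)=\sum_{w=1}^W\mathbf 1\{j(X,X\theta)=w\}\,g_w(\theta).$$
Each indicator is invariant under translations along $\ker X$. Weak derivatives in those directions therefore act only on the functions $g_w$. Summing over an orthonormal basis of $\ker X$ and applying Plancherel's theorem for the unitary Fourier transform, we get
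$$\int|P\zeta|^{2i}\,|\widehat G_X(\zeta)|^2\,d\zeta\le\int\big|(\nabla^ig_{j(X,X\theta)})(\theta)\big|^2\,d\theta.\tag{5}$$

For fixed $\zeta\ne0$, the ratio $|P\zeta|^2/|\zeta|^2$ has the $\mathrm{Beta}(\frac{D-k}2,\frac k2)$ distribution. Since $D\ge8k$,
$$\mathbb E_X|P\zeta|^{-2i}=|\zeta|^{-2i}\prod_{l=1}^i\frac{D-2l}{D-k-2l}\le2^i|\zeta|^{-2i}.$$
Fubini's theorem gives $\widehat g=\mathbb E_X\widehat G_X$. By the Cauchy–Schwarz inequality,
$$|\zeta|^{2i}|\widehat g(\zeta)|^2\le2^i\,\mathbb E_X\big[|P\zeta|^{2i}|\widehat G_X(\zeta)|^2\big].$$
Integrating over $\zeta$ and using (5) finishes the proof. ∎

*Remark 2.* Lemma 3 does not use the size of $W$. With unlimited memory, the rule could choose a function whose derivatives are concentrated near the observed fiber $\{\theta:X\theta=y\}$, and the right-hand side could be arbitrarily large. The next subsection limits what such a choice can gain.

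### 3.3 Bounding the Effect of Memory

We first consider nonnegative functions that put little mass on small balls.

**Lemma 4.** *Let $h_1,\dots,h_W\ge0$ be Borel functions vanishing outside $B$. Suppose that*
$$\int_{B(z,\rho)}h_w\le\rho^{6k}\quad\text{for all }w,\ z\in\mathbb R^D,\ 0<\rho\le1.\tag{6}$$
*Then every selection rule satisfies*
$$\mathbb E_X\int h_{j(X,X\theta)}(\theta)\,d\theta\le C^DW^{1/k}.$$

*Proof.* Fix $h=h_w$. Its total mass is at most $1$, so (6) also holds for $\rho>1$.

Let $A$ be an affine subspace of dimension at most $k$ that meets $B$, and let $0<\rho\le2$. The projection of $B$ onto $A$ has a $\rho$-net of size at most $(4/\rho)^k$. Balls of radius $2\rho$ around this net cover all points of $B$ within distance $\rho$ of $A$. These points therefore have $h$-mass at most
$$(4/\rho)^k(2\rho)^{6k}=2^{8k}\rho^{5k}.$$
Summing over the shells $\rho/2<\operatorname{dist}(\theta,A)\le\rho$ with $\rho=2,1,\frac12,\dots$ gives
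$$\int h(\theta)\operatorname{dist}(\theta,A)^{-k}\,d\theta\le K,\qquad K=2^{13k+1}.\tag{7}$$

For $X$ of rank $k$, let $q_{w,X}$ be the density on $\mathbb R^k$ of the image of $h(\theta)\,d\theta$ under $X$. We claim that
$$\mathbb E_X\int q_{w,X}(y)^k\,dy\le K^{k-1}.\tag{8}$$
Partition $\mathbb R^k$ into cubes of side $\eta$, and let $q^\eta$ be obtained by averaging $q_{w,X}$ on each cube. Expanding the $k$-th power of the mass of each cube yields
$$\int(q^\eta)^k\le\eta^{-k(k-1)}\int\prod_{i=2}^k\mathbf 1\{\|X(\theta_i-\theta_1)\|_\infty\le\eta\}\prod_{i=1}^kh(\theta_i)\,d\theta_i.$$
Let $\Delta_i$ be the distance from $\theta_i$ to the affine hull of $\theta_1,\dots,\theta_{i-1}$. Given the vectors $X(\theta_l-\theta_1)$ for $l<i$, the vector $X(\theta_i-\theta_1)$ is Gaussian with covariance $\Delta_i^2I_k$. Its conditional probability of lying in $[-\eta,\eta]^k$ is at most $(\eta/\Delta_i)^k$. Consequently,
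$$\mathbb E_X\int(q^\eta)^k\le\int\prod_{i=2}^k\Delta_i^{-k}\prod_{i=1}^kh(\theta_i)\,d\theta_i\le K^{k-1},$$
where we applied (7) successively to $\theta_k,\dots,\theta_2$. Letting $\eta\to0$, Lebesgue's differentiation theorem and Fatou's lemma prove (8).

All the densities $q_{w,X}$ vanish outside the ellipsoid $XB$. By Hadamard's inequality,
$$\mathbb E_X\operatorname{vol}(XB)=\omega_k\,\mathbb E_X\sqrt{\det XX^\top}\le\omega_kD^{k/2}=\frac{(\pi D)^{k/2}}{\Gamma(k/2+1)}\le e^{\pi D}.$$
Finally, Hölder's inequality in $(X,y)$ and (8) give
$$
\begin{aligned}
\mathbb E_X\int h_{j(X,X\theta)}(\theta)\,d\theta
&=\mathbb E_X\int_{XB}q_{j(X,y),X}(y)\,dy\\
&\le\big(\mathbb E_X\operatorname{vol}(XB)\big)^{1-1/k}\Big(\sum_{w=1}^W\mathbb E_X\int q_{w,X}^k\Big)^{1/k}\\
&\le e^{\pi D}K\,W^{1/k}.\qquad∎
\end{aligned}
$$

To combine Lemmas 3 and 4, we need a cutoff whose derivatives cost only $C^D$. The proof of the following estimate is in Appendix A.

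**Lemma 5.** *The function $\chi(\theta)=(1-|\theta|^2)_+^D$ belongs to $C^k$. It satisfies $J_1\chi\le C^D\mathbf 1_B$ everywhere and $J_1(1/\chi)\le C^D$ on $B(0,1/2)$.*

**Proposition 1.** *Let $f_1,\dots,f_W$ be bounded Borel functions in $H^k_{\rm loc}(\mathbb R^D)$ with roughness at most $N_*\in(0,\infty)$. For every selection rule, the function $f(\theta)=\mathbb E_Xf_{j(X,X\theta)}(\theta)$ belongs to $H^k_{\rm loc}(\mathbb R^D)$ and*
$$N(f)\le C^DW^{1/k}N_*.$$

*Proof.* The substitution $\theta\mapsto z+2r\theta$ preserves roughness and replaces the rule by another selection rule, $(X,y)\mapsto j(X,Xz+2ry)$. It therefore suffices to treat the ball $B(0,1/2)$ in (3).

Define
$$h_w=\frac{\mathbf 1_B\,(J_1f_w)^2}{\omega_DN_*}.$$
For $\rho\le1$ we have $J_1f_w\le\rho^{-k}J_\rho f_w$. Hence
$$\int_{B(z,\rho)}h_w\le\rho^{D-2k}\le\rho^{6k},$$
so Lemma 4 applies to these functions.

Lemma 3 with $g_w=\chi f_w$ shows that $\chi f\in H^k$, and thus $f\in H^k(B(0,1/2))$. Using Lemmas 5, 3, 5 and 4, in this order, we obtain
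$$
\begin{aligned}
\int_{B(0,1/2)}(J_{1/2}f)^2
&\le C^D\int\big(J_1(\chi f)\big)^2
\le C^D(k+1)\sum_{i=0}^k\frac1{(i!)^2}\int|\nabla^i(\chi f)|^2\\
&\le C^D\,\mathbb E_X\int\big(J_1g_{j(X,X\theta)}\big)^2(\theta)\,d\theta\\
&\le C^D\omega_DN_*\,\mathbb E_X\int h_{j(X,X\theta)}(\theta)\,d\theta\\
&\le C^D\omega_DN_*W^{1/k}.
\end{aligned}
$$
It remains to divide by the volume $2^{-D}\omega_D$ of $B(0,1/2)$. ∎

Iterating the proposition gives the regularity theorem.

**Theorem 1.** *The acceptance probability of every deterministic $m$-bit algorithm with $n\ge1$ samples belongs to $H^k_{\rm loc}(\mathbb R^D)$ and satisfies*
$$N(V)\le\big(C^D2^{m/k}\big)^{\lceil n/k\rceil}.$$
*If $n\le k$, then $N(V)\le C^D$ regardless of $m$.*

*Proof.* Divide the stream into $T=\lceil n/k\rceil$ batches, padding the last one with ignored samples. Let $V_{t,u}(\theta)$ be the probability of outputting $1$ when the algorithm is started in state $u$ after batch $t$. Each $V_{T,u}$ is constant. Since different batches are independent,
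$$V_{t-1,u}(\theta)=\mathbb E_X\,V_{t,\,j_{t,u}(X,X\theta)}(\theta),$$
where $j_{t,u}$ is the state reached from $u$ during batch $t$. The first claim follows from Proposition 1 by backward induction, with $W\le2^m$.

If $n\le k$, the output is itself a selection rule between the constants $0$ and $1$, so we may take $W=2$. ∎

### 3.4 Lower Bounds for Detection

We now return from $k$ derivatives to one.

**Theorem 2.** *For every $m$-bit algorithm with $n\ge1$ samples and all $s,s'\in[-\frac12,\frac12]$,*
$$|a(s)-a(s')|\le d\,\exp\!\Big(C\Big\lceil\frac nk\Big\rceil\Big(1+\frac m{d^2}\Big)\Big)\,|s-s'|.\tag{9}$$
*If $n\le k$, the right-hand side can be replaced by $Cd\,|s-s'|$.*

*Proof.* By Theorem 1, $a\in H^k(-1,1)$, with weak derivative $a^{(k)}=\mathbb E_\beta\,\partial_s^kV$. By Lemma 1 and (4), we may apply Lemma 2 to $a$ with $F=2^{D+1}\sqrt{N(V)}$. Thus
$$|a'|\le8k\big(1+2^{D+1}\sqrt{N(V)}\big)^{1/(k-1)}\quad\text{on }[-\tfrac12,\tfrac12].$$
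Substituting the bounds of Theorem 1 and using $k=\Theta(d)$ proves both claims. ∎

**Corollary 1.** *Let $0<\varepsilon\le d^{-2}$. Every $m$-bit $\varepsilon$-detector uses*
$$n\ge c\Big(d+\frac{d\log(1/\varepsilon)}{1+m/d^2}\Big)\tag{10}$$
*samples. The same bound holds for each of the following tasks, with success probability $2/3$:*

1. *distinguishing $\sigma=\varepsilon$ from $\sigma=2\varepsilon$ in (1);*
2. *distinguishing $\theta_D=0$ from $\theta_D=\varepsilon$ in noiseless regression with $|\theta|\le2$;*
3. *estimating $\langle\theta,v\rangle$ within $\varepsilon/3$ in the same noiseless model, for one unit vector $v$ known in advance.*

*Proof.* A detector, or an algorithm for task 1 or 2, makes $a$ change by at least $1/3$ on an interval of length $\varepsilon$. If $n\le k$, Theorem 2 gives $1/3\le Cd\varepsilon\le C/d$, which is false for large $d$. Hence $n>k$ and $\lceil n/k\rceil\le2n/k$. Now (9) implies
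$$n\ge\frac{cd\,\log\big(1/(3d\varepsilon)\big)}{1+m/d^2}.$$
For large $d$, the logarithm is at least $\frac13\log(1/\varepsilon)$. Together with $n>k$, this proves (10). After a rotation taking $v$ to the last coordinate vector, an algorithm for task 3 solves task 2. ∎

*Remark 3.* The bound (10) permits geometric progress to continue indefinitely. One expects progress to stall once the memory can no longer hold $\beta$ to the current precision. A detector outputs only one bit, so counting its possible outputs does not show this. It follows instead from the regularity of individual transitions.

**Theorem 3.** *For $0<\varepsilon\le1/2$, every $m$-bit $\varepsilon$-detector uses*
$$n\ge\frac{c\,2^{-Cm/d}}{d^2\varepsilon^2}$$
*samples. In particular, if $\varepsilon\le d^{-2}$ and $m\le cd\log(1/\varepsilon)$, then $n\ge\varepsilon^{-1/2}$.*

*Proof.* Let $p_{t,u,v}(\beta,s)$ be the probability that update $t$ moves state $u$ to state $v$. This is the acceptance probability of a one-sample algorithm, so $N(p_{t,u,v})\le C^D$ by Theorem 1. Put $F_t=\sum_{u,v}F_{p_{t,u,v}}$. By (4),
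$$\mathbb E_\beta F_t\le4^mC^D.\tag{11}$$

For almost every $\beta$, each $p_{t,u,v}(\beta,\cdot)$ agrees almost everywhere on $(-1,1)$ with a function $\tilde p_{t,u,v}(\beta,\cdot)\in H^k\cap C^{k-1}$. By continuity, these representatives form stochastic matrices for every $s$. They are also even in $s$, because a detector does not observe $\xi$ and the law of $\xi$ is symmetric.

Fix $t$, $u$ and a set $S$ of states. The function $g=\sum_{v\in S}\tilde p_{t,u,v}(\beta,\cdot)$ satisfies the assumptions of Lemma 2 with $F=F_t(\beta)$, and $g'(0)=0$. Therefore
$$|g(\varepsilon)-g(0)|\le32k^2\varepsilon^2(1+F_t(\beta))^{2/(k-1)}.$$
Since $S$ is arbitrary, this bounds the total variation distance between row $u$ at $s=0$ and at $s=\varepsilon$, uniformly in $u$.

Let $\tilde V$ be the acceptance probability computed from the matrices $\tilde p_t$. Coupling the two chains step by step gives
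$$|\tilde V(\beta,\varepsilon)-\tilde V(\beta,0)|\le32k^2\varepsilon^2\sum_{t=1}^n(1+F_t(\beta))^{2/(k-1)}.$$
The function $\mathbb E_\beta\tilde V(\beta,\cdot)$ is continuous and equals $a$ almost everywhere, so by Lemma 1 it equals $a$ on all of $(-1,1)$. Jensen's inequality and (11) now yield
$$\tfrac13\le|a(\varepsilon)-a(0)|\le Cnd^2\varepsilon^2\,2^{Cm/d}.$$
The last assertion follows from $d^2\varepsilon^2\le\varepsilon$ by taking $c$ small and $d$ large. ∎

## 4 ALGORITHMS

Here we verify that standard methods, with suitable rounding, attain the rates in Table 1.

**Theorem 4.** *Let $0<\varepsilon\le d^{-2}$ and $\ell=\log(1/\varepsilon)$. For $m\ge Cd\ell$, there is an $m$-bit $\varepsilon$-detector using*
$$O\Big(d+\frac{d\ell}{1+m/d^2}\Big)$$
*samples. For $m\ge C\ell$, there is one using $\varepsilon^{-O(1)}$ samples.*

The following paragraphs give the proof.

**From Fitting to Detection.** Suppose that, when $\sigma=0$, we can find $b$ with $|b-\beta|\le\varepsilon/100$ with probability at least $0.9$. Take one fresh sample and output $1$ if $|y-\langle b,x\rangle|>\varepsilon/10$.

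When $\sigma=0$, the error probability is at most $0.1+0.01$. When $\sigma\ge\varepsilon$, the residual given $b$ is Gaussian with variance at least $\varepsilon^2$, so the error probability is below $0.1$ whatever $b$ is. It therefore suffices to analyze fitting without noise.

Put $\eta=\varepsilon/(4000d)$. Let $R$ project a vector onto the unit ball and then round it to a grid of mesh $\eta/\sqrt d$. Its output takes $O(d\ell)$ bits, and $|R(b)-\beta|\le|b-\beta|+\eta$. Both fitting methods below start from $b=0$. We write $e=\beta-b$.

**Memory up to Order $d^2$.** We use the randomized Kaczmarz update (Strohmer and Vershynin, 2009),
$$b\leftarrow R\Big(b+\frac{y-\langle b,x\rangle}{|x|^2}\,x\Big).$$
Before rounding, it projects $e$ onto $x^\perp$, which multiplies $|e|^2$ by $1-1/d$ in conditional expectation. Hence
$$\mathbb E|e_{t+1}|\le\Big(1-\frac1{2d}\Big)\mathbb E|e_t|+\eta,\qquad \mathbb E|e_n|\le \exp\Big(-\frac n{2d}\Big)+2d\eta.$$
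For $n=\lceil2d\log(2000/\varepsilon)\rceil$ this is at most $\varepsilon/1000$, and Markov's inequality gives the required accuracy.

**Larger Memory.** We use iterative refinement (Moler, 1967), with a precision parameter $p$. Each round reads $4d$ samples, with design matrix $X$. As they arrive, we store the entries of $X$ rounded to the nearest multiple of $2^{-p}$, and the residuals $r=Xe$ rounded to the nearest multiple of $\eta$. Call the results $\tilde X$ and $\tilde r$. The round ends with
$$b\leftarrow R(b+\tilde X^+\tilde r),$$
where $\tilde X^+$ is the pseudoinverse.

With probability $1-Ce^{-cd}$, the following two bounds hold:

- All singular values of $X$ lie in $[\sqrt d/2,4\sqrt d]$ (Vershynin, 2012, Corollary 5.35).
- We have $\|X-\tilde X\|\le C2^{-p}\sqrt d$, since the rounding errors are independent, centered and bounded by $2^{-p}$ (Vershynin, 2018, Theorem 4.4.5).

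On this event, encoding each stored integer $z$ with $O(1+\log(1+|z|))$ bits uses at most $C_1(d^2p+d\ell)$ bits in total, by concavity of the logarithm. If the memory overflows, we stop fitting and set $b=0$.

If $p$ is at least an absolute constant $p_0$, then on the same event the smallest singular value of $\tilde X$ is at least $\sqrt d/4$. The identity
$$\tilde X^+\tilde r-e=\tilde X^+\big((X-\tilde X)e+\tilde r-r\big)$$
then shows that the new error is at most $2^{-p/2}|e|+9\eta$. Thus $O(1+\ell/p)$ rounds reach error $\varepsilon/100$.

Choose $p=\lfloor m/(2C_1d^2)\rfloor$. If $p<p_0$, then $m=O(d^2)$ and the Kaczmarz method already has the claimed rate. Otherwise, refinement fits in $m$ bits and uses $O(d+d^3\ell/m)$ samples. There are $O(d)$ rounds because $m\ge Cd\ell$, so all of them succeed with probability at least $0.9$.

Both methods recover the coefficients from noiseless samples. After rescaling, they also match (10) for tasks 2 and 3 of Corollary 1.

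**Logarithmic Memory.** We use the identity
$$\sigma^2=\mathbb E y^2-\sum_{i=1}^d(\mathbb E\,yx_i)^2.$$
Estimate these $d+1$ means one after another, each within $\varepsilon^2/(10d)$. Their summands have bounded variance. By Chebyshev's inequality, $O(d^3/\varepsilon^4)$ samples per mean make all estimates accurate with probability at least $0.9$. The resulting error in $\sigma^2$ is below $\varepsilon^2/2$, so we threshold at that value.

Only two running sums and counters are needed. A range and an inverse precision polynomial in $d/\varepsilon$ make overflow and rounding negligible, so $O(\ell)$ bits suffice. This completes the proof of Theorem 4. ∎

## 5 CONCLUSION

We determined the one-pass sample complexity of detecting small noise in Gaussian linear regression, up to constant factors, for all $m\ge Cd\log(1/\varepsilon)$. When the memory is a constant factor smaller, the dependence on $1/\varepsilon$ changes from logarithmic to polynomial. In the first regime, fitting the whole model is an optimal way to detect noise, to test one coefficient, and to predict one noiseless label. All the lower bounds come from Theorem 1, which does not depend on the question that the algorithm tries to answer.

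**Limitation.** The proof of (10) extends to $\varepsilon\le d^{-1-\gamma}$ for any fixed $\gamma>0$, with constants depending on $\gamma$. It does not settle the range between $d^{-1}$ and $d^{-1/4}$. We have not determined the exponent in the first row of Table 1 or the constant in the memory threshold. Our argument assumes one pass and real-valued Gaussian covariates.

**Societal Impact.** This work is theoretical, and we see no direct societal risk arising from it.

## A MISSING PROOFS

**Proof of Lemma 1.** Fix an update $t$, states $u,v$, and a covariate $x=(x',x_D)$ with $x'\ne0$. Let $\phi(y)=\mathbf 1\{\delta_t(u,x,y)=v\}$. For $\beta$ uniform in the unit ball, $\langle\beta,x'\rangle$ has a bounded density with compact support. Translation is continuous in $L^1$, so
$$s\longmapsto\phi(\langle\beta,x'\rangle+sx_D)$$
is continuous as a map into $L^1(d\beta)$. By dominated convergence, the same holds for its average over $x$, which is the transition probability from $u$ to $v$.

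The function $V$ is a finite sum of finite products of these $[0,1]$-valued transition probabilities. Hence $s\mapsto V(\cdot,s)$ is continuous in $L^1(d\beta)$, and $a$ is continuous. ∎

**Proof of Lemma 2.** Put $\rho=\frac12(1+F)^{-1/(k-1)}$, and let $Q$ be the Taylor polynomial of $g$ of degree $k-1$ at $s$. On $(s-\rho,s+\rho)$, the integral form of the remainder gives
$$|g-Q|\le\frac{\rho^{k-1}}{(k-1)!}\int_{-1}^1|g^{(k)}|\le kF\rho^{k-1}\le1.$$
Thus $|Q|\le2$ on this interval.

Bernstein's inequality states that a polynomial of degree at most $k$, bounded by $M$ on $[s-\rho,s+\rho]$, has derivative at most $kM/\sqrt{\rho^2-(u-s)^2}$ in absolute value at each interior point $u$. It gives $|Q'|\le4k/\rho$ on the middle half of the interval. Applying it to $Q'$ on that half gives $|Q''(s)|\le8k^2/\rho^2$. Therefore
$$|g^{(i)}(s)|=|Q^{(i)}(s)|\le(4k/\rho)^i,\qquad i=1,2.\qquad∎$$

**Proof of Lemma 5.** Since $D>k$, the function $\chi$ belongs to $C^k$, and its derivatives up to order $k$ vanish outside the open unit ball.

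Let $\zeta$ be uniform on the unit sphere of $\mathbb C^D$. For a symmetric tensor $T$ of order $i\le D$, the orthogonality of monomials on this sphere gives
$$|T|^2=\binom{D+i-1}{i}\,\mathbb E|T(\zeta,\dots,\zeta)|^2\le4^D\sup_{|\zeta|=1}|T(\zeta,\dots,\zeta)|^2.$$
Suppose that $\Phi$ is holomorphic near the closed complex ball of radius $1/4$ around $\theta$ and bounded by $M$ on that ball. Cauchy's estimate along each complex line through $\theta$ then yields
$$\frac{|\nabla^i\Phi(\theta)|}{i!}\le2^D4^iM.$$

Apply this to $\Phi(z)=(1-\sum_jz_j^2)^{\pm D}$. If $|\theta|\le1$, then $|1-\sum_jz_j^2|\le3$ on the ball. If $|\theta|\le1/2$, then $|1-\sum_jz_j^2|\ge7/16>1/3$ on the ball. We may therefore take $M=3^D$ for the positive power in the first case and for the negative power in the second. Summing over $i\le k$ proves both bounds. ∎
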